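# Wide and Deep Neural Networks Trained with Large Steps Achieve Minimax Optimality for Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinitely wide and deep neural networks can be Bayes optimal classifiers. However, the known guarantee is confined to the Neural Tangent Kernel (NTK) regime, requires an exponent $\alpha$ of the activation function to equal the data dimension $d$, and comes with a logarithmic rate. In this work, we show that large gradient steps remove all three restrictions. We determine the classifier implemented by an infinitely wide and deep network when all layers are trained with steps so large that each one replaces the last-layer features by orthogonal ones. It is a singular kernel classifier in space and time, and its bandwidth is set by the step size. This yields a taxonomy of training algorithms: (1) the NTK limit is optimal exactly when $\alpha=d$; (2) one pass of stochastic gradient descent is optimal exactly when $d\le\alpha\le d+2$; and (3) full-batch gradient descent is optimal exactly when $\alpha\ge d$. With a fixed sine activation, full-batch gradient descent attains the minimax classification rate for Hölder smoothness up to one. It retains this rate when the last layer is then trained to interpolate the noisy labels.

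## 1 Introduction

A basic question about neural networks is whether gradient training produces the best possible classifier, and from how many examples. Radhakrishnan, Belkin and Uhler [1] answered the first part for infinitely wide and deep networks in the NTK regime [2]. They observed that the output of such a network vanishes with depth while its sign remains informative. For a class of activations, the sign is that of
$$\sum_i y^{(i)}\,\frac{R(\|x-x^{(i)}\|)}{\|x-x^{(i)}\|^{\alpha}},$$
where $R$ is bounded and $\alpha$ is determined by the activation. When $\alpha=d$, this is essentially the Hilbert estimate [3], which is Bayes optimal.

This result leaves three problems open. First, the condition $\alpha=d$ is a knife edge, since other exponents are inconsistent [4]. Second, the Hilbert estimate converges logarithmically [5], and [1] asks how many examples such networks need. Third, the analysis requires the network to stay close to its linearization.

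Other optimality results concern different settings. Interpolating rules with optimal or nearly optimal rates have been designed by hand [6], or realized in the NTK regime through an activation that changes with the sample size [7]. Consistency is also known for early-stopped shallow networks [8], for special overparametrized architectures trained with small steps [9], and for empirical risk minimizers [10]. Outside the NTK regime, the infinite-width dynamics are known [11, 12], but they form a nonlinear system coupling all layers, examples and steps. Depth limits of this system have been studied for residual networks with rescaled branches [13, 14].

In this work, we analyze the depth limit of this system for fully connected networks in the chaotic phase [15], which is usually considered untrainable [16]. Two ideas from [1] guide the analysis: to follow the sign of a vanishing output, and to obtain a singularity from an iteration that leaves one fixed point and approaches another. The new phenomenon is that chaos amplifies changes in the weights just as it amplifies differences between inputs. As a result, an example used at step $s$ contributes to the prediction after step $T$ with a weight proportional, up to controlled factors, to
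$$\big(\|x-x^{(i)}\|^2+\tau_T-\tau_s\big)^{-\alpha/2}. \tag{1}$$
Here $\tau$ is a clock that advances at each step by the squared step size divided by the batch size. We obtain the following taxonomy.

1. *NTK limit:* the clock does not move. Optimality holds only for $\alpha=d$, and no activation guarantees a rate better than $1/\log n$.
2. *One-pass stochastic gradient descent (SGD):* the examples fill a region of space-time of dimension $d+2$. Optimality holds exactly for $d\le\alpha\le d+2$.
3. *Full-batch gradient descent (GD):* the last step cuts off the singularity. Optimality holds exactly for $\alpha\ge d$, and every $\alpha>d+1$ gives minimax rates.

The view that large steps make a network use a coarser kernel appears in [18], for two-layer networks on a specially constructed distribution. For a linear model, [19] shows that one pass with large steps can generalize without fitting the data. To our knowledge, ours is the first minimax classification guarantee for infinitely wide and deep networks trained outside the kernel regime.

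## 2 Taxonomy of Training Algorithms for Infinitely Wide and Deep Networks

As in [1], inputs lie in $\mathcal S^d_+$, the part of the unit sphere of $\mathbb R^{d+1}$ with non-negative coordinates, and labels lie in $\{-1,1\}$. We give the first layer a bias by setting $\bar x=(x,1)/\sqrt2$. The network of width $N$ with $L$ hidden layers is
$$h^0=W^0\bar x,\qquad h^\ell=\frac{W^\ell\phi(h^{\ell-1})}{\sqrt N}\quad(1\le\ell<L),\qquad f(x)=\frac{\Theta_L}{N}\,v^T\phi(h^{L-1}).$$
All entries of $\mathbf W=(W^0,\dots,W^{L-1},v)$ are initialized as independent standard Gaussians.

**Assumption.** The activation $\phi$ is odd and smooth, $\phi$ and each of its derivatives are bounded, and $\phi'\neq0$ almost everywhere. For $Z\sim\mathcal N(0,1)$,
$$\mathbb E\phi(Z)^2=1,\qquad \mathbb E\phi'(Z)\ne0,\qquad \chi:=\mathbb E[Z\phi(Z)\phi'(Z)]\in(-1,1).$$

The last condition says that unit variance is stable from layer to layer. We define
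$$a=(\mathbb E\phi'(Z))^2<1,\qquad b=\mathbb E\phi'(Z)^2>1,\qquad \alpha=\frac{2\log(1/a)}{\log b}.$$
This $\alpha$ is the exponent of [1]. For example, $\phi(u)=\sqrt{2/(1-e^{-2\omega^2})}\,\sin(\omega u)$ has
$$a=\frac{\omega^2}{\sinh\omega^2},\qquad b=\omega^2\coth\omega^2,\qquad \chi=\frac{2\omega^2}{e^{2\omega^2}-1}.$$
It satisfies the assumption for every $\omega>0$, and $\alpha$ takes every value in $(1,\infty)$.

We train all layers for $T$ steps, using batches $B_s$ and step sizes $\eta_s>0$:
$$\mathbf W_{s+1}=\mathbf W_s-\frac{N\eta_s}{\Theta_L\,b^{L/2}}\,\nabla_{\mathbf W}\frac1{|B_s|}\sum_{i\in B_s}\mathcal L\big(y^{(i)}f(x^{(i)})\big). \tag{2}$$
The loss has a Lipschitz derivative and is scaled so that $\mathcal L'(0)=-1$. The logistic and square losses qualify. The output multiplier is any $\Theta_L\in(0,b^{L/2}]$, and $\Theta_L=1$ gives the maximal update parametrization [11].

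The factor $b^{L/2}$ in Eq. (2) is the growth of the gradient norm with depth. Thus, as in normalized gradient descent, a step changes $h^0$ by an amount that does not vanish with $N$ or $L$. This is the sense in which the steps are large.

Let $f_T^{(L)}(x)$ be the almost sure limit of the trained output as $N\to\infty$ (see Supplementary Information A). We study the classifier
$$m_n(x)=\lim_{L\to\infty}\operatorname{sign}f^{(L)}_T(x).$$
Where this limit does not exist, $m_n(x)$ may be defined arbitrarily. For i.i.d. data, let $y^*(x)=\mathbb E[y\mid x]$, and let $\mathcal E(m_n)$ be the probability of misclassification minus the Bayes risk. We call $m_n$ *Bayes optimal* if $\mathcal E(m_n)\to0$.

### Networks trained with large steps implement singular kernel classifiers in space and time.

A *visit* $\mu=(x_\mu,s_\mu)$ is an input presented to the network after $s_\mu$ steps. A training visit $\nu=(x^{(i)},s)$, with $i\in B_s$, has label $y_\nu=y^{(i)}$ and weight $\epsilon_\nu=\eta_s/|B_s|$. A test visit $(x,T)$ has weight $0$. We assume that the training inputs are distinct, and fix a finite nonempty set of test visits. The clock and the space-time metric are
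$$\tau_s=\sum_{j<s}\frac{\eta_j^2}{|B_j|}=\sum_{\nu:\,s_\nu<s}\epsilon_\nu^2,\qquad r_{\mu\nu}=\big(\|x_\mu-x_\nu\|^2+|\tau_{s_\mu}-\tau_{s_\nu}|\big)^{1/2}.$$
Two quantities measure how crowded the visits are. With sums taken over training visits, let
$$\Lambda=\int_0^1\max_\mu\Big(\sum_{\nu:\,s_\nu\ne s_\mu}\frac{\epsilon_\nu^2}{(t^2+r_{\mu\nu}^2)^2}\Big)^{1/2}dt,\qquad U_\mu=\max_{s<T}\frac{\sum_{\nu:\,s_\nu\ge s}\epsilon_\nu^2\log(6/r_{\mu\nu})}{\tau_T-\tau_s}.$$
The maximum in $\Lambda$ is over all visits, and $U_\mu\ge1$ is defined for test visits. In all our applications, $\Lambda\to0$ and $U_\mu$ stays bounded in probability.

**Theorem 1.** *There are $\Lambda_*,K>0$, depending only on $\phi$, with the following property. If $\tau_T\le1$ and $\Lambda\le\Lambda_*$, then for every test visit $\mu=(x,T)$,*
$$\lim_{L\to\infty}\frac{f_T^{(L)}(x)}{\Theta_L\,L\,(a/\sqrt b)^L}=\sum_{\nu:\,s_\nu<T}\epsilon_\nu\,y_\nu\,\Psi_{\mu\nu}. \tag{3}$$
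*The numbers $\Psi_{\mu\nu}$ do not depend on the labels or the loss, and*
$$\frac{1}{K\,U_\mu^{\alpha/2}}-K\Lambda\ \le\ \Psi_{\mu\nu}\,r_{\mu\nu}^{\alpha}\ \le\ K.$$
*Moreover, for any two visits, $\lim_{N\to\infty}\frac1N\langle\phi(h^{L-1}_\mu),\phi(h^{L-1}_\nu)\rangle$ tends to $1$ as $L\to\infty$ if $\mu=\nu$, and is $O(a^L)$ otherwise.*

The constants $\Lambda_*$ and $K$ do not depend on the number of examples or steps. By the last statement, the features of a single input before and after one step are asymptotically orthogonal, so the network is far from its linearization. The proof is outlined in Section 3 and given in Supplementary Information B and C.

### The training algorithm determines which activations achieve optimality.

For a parameter $\sigma>0$, we compare three algorithms.

- **NTK:** the infinite-depth classifier of [1], applied to the inputs $\bar x$.
- **SGD:** Eq. (2) with $T=n$, $B_s=\{s+1\}$ and $\eta_s=\sigma/\sqrt n$.
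- **GD:** Eq. (2) with any fixed $T\ge1$, $B_s=\{1,\dots,n\}$ and $\eta_s=\sigma\sqrt n$.

**Theorem 2.** *Let $d\ge2$ and $\sigma=n^{-\theta}$ with $0<\theta<1/d$. The classifier is Bayes optimal for every distribution with a bounded input density if and only if*
$$\alpha=d\ \ \text{(NTK)},\qquad d\le\alpha\le d+2\ \ \text{(SGD)},\qquad \alpha\ge d\ \ \text{(GD)}.$$
*Moreover, for every $\phi$ there is a distribution with uniform inputs and Lipschitz $y^*$ on which the NTK classifier has $\mathcal E(m_n)\ge c/\log n$ for some $c>0$ and all large $n$.*

The NTK statements are essentially contained in [1, 4, 5], and we include them for comparison.

### Full-batch gradient descent achieves the minimax rate.

Fix $0<d_0\le d$, $0<\beta\le1$, $\gamma\ge0$ and positive constants $c_0,\dots,c_3$. Let $\mathcal P$ be the class of distributions whose input law $P$ satisfies, for all $x,\tilde x$ in its support and all $t\in(0,1]$,
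$$c_0t^{d_0}\le P(B(x,t))\le c_1t^{d_0},\qquad |y^*(x)-y^*(\tilde x)|\le c_2\|x-\tilde x\|^\beta,\qquad P(0<|y^*|\le t)\le c_3t^\gamma .$$

**Theorem 3.** *Consider GD in any dimension $d\ge1$.*

*(i) Suppose $\alpha\ge d$, $\sigma\to0$ and $n\sigma^d\to\infty$. Then $m_n$ is Bayes optimal whenever $\int\log(1/\|x-\tilde x\|)\,dP(\tilde x)<\infty$ for $P$-almost every $x$. This includes every input density.*

*(ii) Suppose $\alpha>d_0+\beta$ and $\sigma=n^{-1/(2\beta+d_0)}$. Then*
$$\sup_{\mathcal P}\ \mathcal E(m_n)=O\big(n^{-\beta(1+\gamma)/(2\beta+d_0)}\big).$$

For $d_0=d$ and $\beta\gamma\le d$, this is the minimax rate: for suitable constants $c_i$, no classifier has a smaller worst-case order [20, Theorem 3.5]. Theorems 2 and 3 are proved in Supplementary Information D.

The large steps do not fit the labels. The following corollary, proved in Supplementary Information E, shows that the labels can be fitted afterwards at no cost.

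**Corollary 1.** *(i) Take $\Theta_L=b^{L/2}$. After GD, train $v$ to convergence by gradient flow on the square loss. With probability tending to one, the infinitely wide network then interpolates the training data for all large $L$, and Theorem 3 remains true.*

*(ii) For $d_0=d$, there are finite depths $L_n$ and widths $N_n$ at which the bound of Theorem 3(ii) holds, with or without this final phase.*

## 3 Outline of Proof Strategy for Theorems 1, 2 and 3

This section is informal. Suppose that two visits have first-layer preactivations at a small distance $\delta$. Each layer multiplies this distance by $\sqrt b$, until it is of order one at the layer $\ell_1$ where $b^{-\ell_1/2}\approx\delta$. Each later layer multiplies their correlation by $a$. The correlation at layer $\ell$ is therefore about $a^{\ell-\ell_1}\approx a^\ell\delta^{-\alpha}$. This is the mechanism found in [1].

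Large steps change $\delta$. In a very deep network, the gradients of distinct visits are nearly orthogonal, an effect known as shattering [17]. The weights therefore perform a random walk with variance $\tau$. Hence $\delta^2\approx\|x_\mu-x_\nu\|^2+|\tau_{s_\mu}-\tau_{s_\nu}|$, which gives Eq. (1).

To make this rigorous, we first study a *reduced system*, in which every visit receives an independent backward signal. The difficulty is that correlations are exponentially small in the depth, so every error must be bounded relative to them, uniformly in the number of visits. We do this with martingale estimates weighted by the metric $r$. We then prove, by induction over visits, that the true dynamics converge to the reduced system.

The taxonomy follows by counting. In SGD, about $nt^{d+2}/\sigma^2$ examples lie within space-time distance $t\le\sigma$ of the test visit. For $t\ge\sigma$, the count is about $nt^d$. The weight carried by scale $t$ is thus proportional to $t^{d+2-\alpha}$ below $\sigma$ and to $t^{d-\alpha}$ above it. If $\alpha>d+2$, a few examples decide the vote, and if $\alpha<d$, distant examples do. In GD there are no examples within distance less than $\sigma$, so only the second obstruction remains.

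## 4 Discussion

We characterized the classifiers implemented by infinitely wide and deep networks trained with large steps, and showed that they include minimax optimal ones. We close with some implications and limitations.

**Benefit of Large Steps.** At infinite depth, the normalized NTK Gram matrix tends to the identity, so neither early stopping nor a ridge penalty changes the NTK classifier. The step size does. When $\alpha>d+1$, the same network is inconsistent in the NTK limit and minimax optimal with large steps.

**Training Loss versus Classification.** During the large steps, the outputs vanish with depth and the training loss stays at its initial value in the limit. This agrees with the view that chaotic networks cannot be trained [16]. Their signs nevertheless become optimal.

**Changing Features versus Learning Features.** The features change completely at every step, but $\Psi$ does not depend on the labels. The gain comes from a change of scale, and we do not claim that these networks discover label-dependent structure.

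**Finite vs. Infinite Neural Networks.** We let the width grow before the depth, and Corollary 1(ii) does not bound the sizes needed. Our assumption excludes ReLU, the optimal step size depends on $\beta$ and $d_0$, and the rates cover $\beta\le1$. Removing these restrictions remains open.

# Supplementary Information

## A Preliminaries on Dual Activations and the Infinite-Width Limit

We write $\rho=b^{-1/2}$, so that $a=\rho^\alpha$. We write $\nu\prec\mu$ when $s_\nu<s_\mu$. For a random variable, $\|\cdot\|$ is the $L^2$ norm.

**Dual activations [22].** Let $\check\phi(z)=\mathbb E[\phi(Z)\phi(\tilde Z)]$ for standard Gaussians with correlation $z$. This is an odd power series with non-negative coefficients. It satisfies
$$\check\phi(1)=1,\qquad \check\phi'(z)=\mathbb E[\phi'(Z)\phi'(\tilde Z)],\qquad a\le\check\phi'(z)\le\min(b,\ a+bz^2).$$
By Koenigs' linearization theorem, the normalized iterates $a^{-\ell}\check\phi^{(\ell)}$ converge on the open unit disc to an analytic function $\psi$ with $\psi\circ\check\phi=a\psi$. It is odd with non-negative coefficients and $\psi'(0)=1$, so $|\psi(z)|\ge|z|$ for real $z$.

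The variance map $\mathcal V(q)=\mathbb E\phi(\sqrt qZ)^2$ has $\mathcal V(1)=1$ and $\mathcal V'(1)=\chi$. We fix $\bar\chi\in(|\chi|,1)$, so that $\mathcal V$ is $\bar\chi$-Lipschitz near $1$.

**Master Theorem [11, 21].** Consider a finite computation that starts from vectors with i.i.d. Gaussian coordinates and independent $N\times N$ matrices with i.i.d. $\mathcal N(0,1/N)$ entries. It may multiply by these matrices and their transposes, apply pseudo-Lipschitz functions of vectors and scalars coordinatewise, and average coordinates.

Then every average converges almost surely to the corresponding expectation, computed by replacing each vector with a scalar random variable. A product $Wx$ is replaced by
$$\widehat{Wx}+\sum_y y\;\mathbb E\big[\partial x/\partial\widehat{W^Ty}\big],$$
where the sum runs over earlier products $W^Ty$. The hatted variables are centered jointly Gaussian with $\mathbb E[\widehat{Wx}\,\widehat{Wx'}]=\mathbb E[xx']$. They are independent of the initial vectors and across matrices, with $W^T$ counted as a separate matrix.

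**The infinite-width system.** Define the normalized backward pass by $z^{L-1}=v$, $g^\ell=\rho\,\phi'(h^\ell)\odot z^\ell$ and $z^{\ell-1}=(W^\ell)^Tg^\ell/\sqrt N$. Let $f_\nu$ be the output at visit $\nu$ and $\Delta_\nu=-\epsilon_\nu y_\nu\mathcal L'(y_\nu f_\nu)$. In Eq. (2), the visit $\nu$ adds

- $\Delta_\nu g^0_\nu\bar x_\nu^T$ to $W^0$,
- $\rho^\ell\Delta_\nu g_\nu^\ell\phi(h_\nu^{\ell-1})^T/N$ to $W^\ell/\sqrt N$,
- $\rho^L\Delta_\nu\phi(h_\nu^{L-1})$ to $v$.

The Master Theorem therefore gives, for $0\le\ell<L$,
$$h^\ell_\mu=u^\ell_\mu+\sum_{\nu\prec\mu}C^\ell_{\mu\nu}g^\ell_\nu,\qquad g^\ell_\mu=\rho\,\phi'(h^\ell_\mu)\Big(\hat z^\ell_\mu+\sum_{\nu\prec\mu\text{ or }\nu=\mu}D^{\ell+1}_{\mu\nu}\phi(h^\ell_\nu)\Big). \tag{4}$$
Here $u^\ell\sim\mathcal N(0,\Phi^\ell)$ and $\hat z^\ell\sim\mathcal N(0,G^{\ell+1})$ are independent, and
$$\Phi^0_{\mu\nu}=\bar x_\mu^T\bar x_\nu\ge\tfrac12,\quad \Phi^{\ell+1}_{\mu\nu}=\mathbb E[\phi(h_\mu^\ell)\phi(h_\nu^\ell)],\quad G^L_{\mu\nu}=1,\quad G^\ell_{\mu\nu}=\mathbb E[g^\ell_\mu g^\ell_\nu],$$
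$$C^\ell_{\mu\nu}=\mathbb E\frac{\partial\phi(h^{\ell-1}_\mu)}{\partial\hat z^{\ell-1}_\nu}+\rho^\ell\Delta_\nu\Phi^\ell_{\mu\nu}\mathbf 1_{\nu\prec\mu},\qquad D^\ell_{\mu\nu}=\mathbb E\frac{\partial g^\ell_\mu}{\partial u^\ell_\nu}+\rho^\ell\Delta_\nu G^\ell_{\mu\nu}\mathbf 1_{\nu\prec\mu}.$$
The derivative terms are absent from $C^0$ and $D^L$. Gaussian integration by parts in $f_\mu=\Theta_L\mathbb E[z_\mu^{L-1}\phi(h_\mu^{L-1})]$ gives
$$f_\mu=\Theta_L\sum_{\nu\prec\mu}C^L_{\mu\nu}. \tag{5}$$

## B Analysis of the Reduced System

In this section, $K$ and all implied constants depend only on $\phi$, and $K$ may change from line to line.

Let $t_\ell=\rho^\ell$, and fix numbers $\Gamma^\ell_\nu\in[\frac12,2]$. The reduced system starts from the same $\Phi^0$ and is defined for all $\ell\ge0$ by
$$h^\ell_\mu=u^\ell_\mu+\sum_{\nu\prec\mu}c^\ell_{\mu\nu}\,p^\ell_\nu\,\xi^\ell_\nu,\qquad p^\ell_\nu=\frac{\phi'(h_\nu^\ell)}{\|\phi'(h_\nu^\ell)\|},$$
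$$\Phi^{\ell+1}_{\mu\nu}=\mathbb E[\phi(h^\ell_\mu)\phi(h^\ell_\nu)],\qquad c^\ell_{\mu\nu}=\mathbb E\frac{\partial\phi(h^{\ell-1}_\mu)}{\partial\xi^{\ell-1}_\nu}+t_\ell\epsilon_\nu\sqrt{\Gamma^\ell_\nu}\,\Phi^\ell_{\mu\nu}\mathbf 1_{\nu\prec\mu}. \tag{6}$$
Here $u^\ell\sim\mathcal N(0,\Phi^\ell)$, the $\xi^\ell_\nu$ are independent standard Gaussians, and the derivative term is absent for $\ell=0$. The labels do not appear.

We compare this system with the profiles
$$\pi_\ell(r)=(1+r/t_\ell)^{-\alpha}=a^\ell(t_\ell+r)^{-\alpha},\qquad k_\ell(r)=\frac{t_\ell}{t_\ell^2+r^2}+\ell t_\ell .$$
Let $\Lambda_\ell=\max_\mu\big(\sum_{\nu:s_\nu\ne s_\mu}\epsilon_\nu^2k_\ell(r_{\mu\nu})^2\big)^{1/2}$. The integrand defining $\Lambda$ is decreasing. Since $r_{\mu\nu}^2\le3$, any test visit shows that $\sqrt{\tau_T}\le4\Lambda$. Hence
$$\sum_\ell\Lambda_\ell\le K\Lambda. \tag{7}$$

Within a layer, we write $\pi_{\mu\nu}=\pi_\ell(r_{\mu\nu})$, and similarly for $k$. The triangle inequality gives $\pi_{\mu\kappa}\pi_{\kappa\nu}\le\pi_{\mu\nu}$. Both $F=k$ and $F=\pi k$ are decreasing in $r$ with $F(r/2)\le KF(r)$, and one of $r_{\mu\kappa},r_{\kappa\nu}$ is at least $r_{\mu\nu}/2$. Thus
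$$F_{\mu\kappa}F_{\kappa\nu}\le KF_{\mu\nu}(k_{\mu\kappa}+k_{\kappa\nu}),\qquad \sum_{\nu\prec\kappa\prec\mu}\epsilon_\kappa^2F_{\mu\kappa}^2F_{\kappa\nu}^2\le K\Lambda_\ell^2F_{\mu\nu}^2. \tag{8}$$

Let $q^\ell_\mu=\Phi^\ell_{\mu\mu}$, and let $\zeta^\ell_{\mu\nu}$ be the correlation of $u^\ell_\mu$ and $u^\ell_\nu$. Let $R_\ell,A_\ell\ge1$ be the smallest constants such that
$$|\zeta^\ell_{\mu\nu}|\le R_\ell\pi_{\mu\nu},\qquad |c^\ell_{\mu\nu}|\le A_\ell\,\epsilon_\nu\pi_{\mu\nu}k_{\mu\nu}\qquad\text{for all }\mu,\nu.$$
Finally, set $Q_\ell=\max_\mu|q_\mu^\ell-1|$ and $e_\ell=A_\ell\Lambda_\ell+Q_\ell$. The next two lemmas concern a single layer, and we drop the index $\ell$.

**Lemma 1.** *If $e$ is sufficiently small, then:*

*(a) $Q_{\ell+1}\le\bar\chi Q+KA\Lambda_\ell$.*

*(b) $\zeta^{\ell+1}_{\mu\nu}=\check\phi(\zeta_{\mu\nu})+O(eR\pi_{\mu\nu})$.*

*(c) The derivatives $Y_{\mu\nu}=\partial h_\mu/\partial\xi_\nu$ satisfy $\|Y_{\mu\nu}\|\le2A\epsilon_\nu\pi_{\mu\nu}k_{\mu\nu}$, and*
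$$\mathbb E[\phi'(h_\mu)Y_{\mu\nu}]=\rho\,\check\phi'(\zeta_{\mu\nu})\,c_{\mu\nu}+O(eA\epsilon_\nu\pi_{\mu\nu}k_{\mu\nu}).$$

*Proof.* Number the visits in an order compatible with time. The variables $p_\nu\xi_\nu$ are orthonormal, and they are martingale differences given $u$. Also,
$$\sum_\nu(c_{\mu\nu}/\pi_{\mu\nu})^2\le(A\Lambda_\ell)^2\le e^2 .$$
Hence $\|h_\mu-u_\mu\|\le A\Lambda_\ell$, which gives (a). It also gives $\|\phi'(h_\nu)\|=\sqrt b+O(e)$. Therefore $p_\nu$ and $\dot p_\nu:=\phi''(h_\nu)/\|\phi'(h_\nu)\|$ are bounded by $K$, and
$$\mathbb E[\phi'(h_\mu)p_\nu]=\rho\,\check\phi'(\zeta_{\mu\nu})+O(e). \tag{9}$$

For (c), differentiation gives
$$Y_{\mu\nu}=c_{\mu\nu}p_\nu+\sum_{\nu\prec\kappa\prec\mu}c_{\mu\kappa}\dot p_\kappa\xi_\kappa Y_{\kappa\nu}. \tag{10}$$
Let $\bar Y=\max_{\nu\prec\mu}\|Y_{\mu\nu}\|/(\epsilon_\nu\pi_{\mu\nu}k_{\mu\nu})$. The sum in Eq. (10) is a martingale, so by Eq. (8) its norm is at most $Ke\bar Y\epsilon_\nu\pi_{\mu\nu}k_{\mu\nu}$. Thus $\bar Y\le A+Ke\bar Y$, and so $\bar Y\le2A$. Together with Eq. (9), this proves (c).

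For (b), replacing $(u,\xi)$ by $(-u,-\xi)$ changes the sign of $h$, so $\mathbb E\phi(h_\mu)=0$. Regard $h$ as a function of a standard Gaussian vector. Let a tilde denote evaluation at a copy of that vector having correlation $\theta$ with it. The Gaussian covariance identity gives
$$\Phi^{\ell+1}_{\mu\nu}=\int_0^1\mathbb E\big[\phi'(h_\mu)\phi'(\tilde h_\nu)\langle\nabla h_\mu,\nabla\tilde h_\nu\rangle\big]\,d\theta. \tag{11}$$

Let $J^j_\mu$ be the gradient of $u_\mu+\sum_{\kappa\le j}c_{\mu\kappa}p_\kappa\xi_\kappa$, and let $X^j_{\mu\nu}=\langle J^j_\mu,\tilde J^j_\nu\rangle$. Then $X^0=\Phi$ and $\nabla h_j=J^{j-1}_j$. The vectors $J^{j-1}_\mu$ have no component along $\xi_j$, so
$$X^j_{\mu\nu}-X^{j-1}_{\mu\nu}=c_{\mu j}\dot p_j\xi_jX^{j-1}_{j\nu}+c_{\nu j}\tilde{\dot p}_j\tilde\xi_jX^{j-1}_{\mu j}+c_{\mu j}c_{\nu j}\big(p_j\tilde p_j+\dot p_j\tilde{\dot p}_j\xi_j\tilde\xi_jX^{j-1}_{jj}\big).$$
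Let $\bar X=\max_{j,\mu,\nu}\|X^j_{\mu\nu}\|/\pi_{\mu\nu}$. The first terms sum to a martingale of norm at most
$$K\bar X\Big(\sum_jc_{\mu j}^2\pi_{j\nu}^2\Big)^{1/2}\le Ke\bar X\pi_{\mu\nu},$$
and the second terms satisfy the same bound. The third terms sum to at most
$$K(1+\bar X)\sum_j|c_{\mu j}c_{\nu j}|\le K(1+\bar X)e^2\pi_{\mu\nu}$$
in norm. Hence $\bar X\le2R+Ke(1+\bar X)$. It follows that $\bar X\le KR$ and $\|X^j_{\mu\nu}-\Phi_{\mu\nu}\|\le KeR\pi_{\mu\nu}$.

Now substitute into Eq. (11), using $\mathbb E[\phi'(h_\mu)\phi'(\tilde h_\nu)]=\check\phi'(\theta\zeta_{\mu\nu})+O(e)$. This gives $\Phi^{\ell+1}_{\mu\nu}=\check\phi(\zeta_{\mu\nu})+O(eR\pi_{\mu\nu})$. Part (b) follows on normalizing with (a). ∎

For two visits $\mu\ne\nu$, we write
$$\delta=\|u_\mu-u_\nu\|,\qquad \bar c_\lambda=c_{\mu\lambda}-c_{\nu\lambda},\qquad w^2=\sum_\lambda\bar c_\lambda^2 .$$

**Lemma 2.** *Suppose that $|q_\mu-q_\nu|\le\varrho\delta$ and that $\delta,e,\varrho$ are sufficiently small. Then, for some $b'\in[1/K,K]$,*
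$$\delta_{\ell+1}^2=\big(1+O(\delta+e+\varrho)\big)\big(b\delta^2+b'w^2\big),\qquad |q^{\ell+1}_\mu-q^{\ell+1}_\nu|\le\bar\chi\varrho\delta+Ke(\delta+w).$$

*Proof.* Write $h_\mu-h_\nu=\bar u+M$, where $\bar u=u_\mu-u_\nu$ and $M=\sum_\lambda\bar c_\lambda p_\lambda\xi_\lambda$. Since the $p_\lambda$ are bounded, $M$ has $L^4$ norm $O(w)$, and $h_\mu-u_\mu$ and $h_\nu-u_\nu$ have $L^4$ norm $O(e)$. For $F\in\{\phi,\phi^2\}$, let $P_F=\int_0^1F'(u_\nu+\theta\bar u)\,d\theta$. Since $F''$ is bounded, Hölder's inequality gives
$$\|F(h_\mu)-F(h_\nu)-P_F(\bar u+M)\|\le Ke(\delta+w).$$

Take $F=\phi^2$. Then $\mathbb E[P_FM]=0$ and $\mathbb E[P_F\bar u]=\mathcal V(q_\mu)-\mathcal V(q_\nu)$, which proves the second claim.

Take $F=\phi$. By the martingale property,
$$\|P_\phi(\bar u+M)\|^2=\|P_\phi\bar u\|^2+\sum_\lambda\bar c_\lambda^2\|P_\phi p_\lambda\|^2 .$$
With $Z=u_\nu/\sqrt{q_\nu}$, the difference $P_\phi-\phi'(Z)$ has $L^4$ norm $O(\delta+e)$. Since $\phi'\ne0$ almost everywhere, a small fixed $\varepsilon$ satisfies
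$$\|\phi'(Z)p_\lambda\|^2\ge\varepsilon^2\big(1-K\,\mathbb P(|\phi'(Z)|<\varepsilon)\big)\ge\varepsilon^2/2 .$$
Hence $\|P_\phi p_\lambda\|^2\in[1/K,K]$.

Finally, $\mathbb E[\bar uZ]=(q_\mu-q_\nu-\delta^2)/(2\sqrt{q_\nu})=O(\delta(\varrho+\delta))$, and the component of $\bar u$ orthogonal to $Z$ is independent of $Z$. Thus $\|P_\phi\bar u\|=\sqrt b\,\delta\,(1+O(\delta+e+\varrho))$, which proves the first claim. ∎

**Lemma 3.** *If $\Lambda$ is sufficiently small, then $R_\ell,A_\ell\le K$ for all $\ell$, and $\sum_\ell e_\ell\le K\Lambda$. For $\mu\ne\nu$ with $s_\nu\le s_\mu$, the limit $\Psi_{\mu\nu}=\lim_\ell a^{-\ell}\Phi^\ell_{\mu\nu}$ exists and satisfies*
$$\frac{\tilde r^{-\alpha}}K-K\Lambda r^{-\alpha}\le\Psi_{\mu\nu}\le Kr^{-\alpha},$$
*where $r=r_{\mu\nu}$ and $\tilde r^2=\|x_\mu-x_\nu\|^2+\sum_{s_\nu\le s_\lambda<s_\mu}\epsilon_\lambda^2\log(6/r_{\mu\lambda})$.*

*Proof.* We choose a small $\delta_*$, then a large $K_1$, and then a small $e_*\le1/K_1$. Suppose inductively that $R_j,A_j\le K_1$ for $j<\ell$ and that $\sum_{j<\ell}e_j\le e_*$. Steps 1 to 3 bound $R_\ell$ and $A_\ell$ by constants independent of $K_1$. We fix a pair $\mu\ne\nu$.

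*Step 1: separation.* Let $\ell_1$ be the first layer with $\delta_{\ell_1}>\delta_*$. For $j<\min(\ell,\ell_1)$, Lemma 2 gives
$$\delta_{j+1}\ge b^{1/4}\delta_j,\qquad \delta_{j+1}\ge(\delta_j+w_j)/K .$$
These bounds in turn show that its hypothesis propagates, with $\varrho_0=0$ and $\varrho_{j+1}=\bar\chi\varrho_j+Ke_j$. The errors $\delta_j+e_j+\varrho_j$ have a bounded sum. Hence
$$t_j^2\delta_j^2\asymp\delta_0^2+\sum_{i<j}t_i^2w_i^2\qquad\text{for }j\le\min(\ell,\ell_1). \tag{12}$$

We have $\delta_0^2=\|x_\mu-x_\nu\|^2/2$. Since $\Phi^0\ge\frac12$ entrywise, the visits $\lambda$ with $s_\nu\le s_\lambda<s_\mu$ give $w_0^2\ge(\tau_{s_\mu}-\tau_{s_\nu})/8$. Therefore
$$t_j\delta_j\ge r/K\qquad\text{for }1\le j\le\min(\ell,\ell_1). \tag{13}$$
Since $\delta_j\le K$ and $t_0=1$, we obtain $t_j\ge r/K$ for all $j\le\min(\ell,\ell_1)$. For these $j$, it follows that $|\zeta^j|\le1\le K\pi_j(r)$.

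*Step 2: decay.* Suppose $\ell>\ell_1$. We have $\delta_*<\delta_{\ell_1}\le1$, directly if $\ell_1=0$ and by Lemma 2 otherwise. Hence $\zeta^{\ell_1}\in[\frac14,\zeta_*]$, where $\zeta_*=1-\delta_*^2/4$. Since $\check\phi(\zeta_*)<\zeta_*$, Lemma 1(b) keeps $|\zeta^j|\le\zeta_*$ for $\ell_1\le j\le\ell$. The function $\psi$ is Lipschitz on this interval, and $\psi\circ\check\phi=a\psi$. Thus Lemma 1(b) gives
$$a^{-\ell}\psi(\zeta^\ell)=t_{\ell_1}^{-\alpha}\psi(\zeta^{\ell_1})+\sum_{j=\ell_1}^{\ell-1}O\big(e_jR_j(t_j+r)^{-\alpha}\big). \tag{14}$$
As $t_{\ell_1}\ge(t_\ell+r)/K$, we get $|\zeta^\ell|\le K\pi_\ell(r)$. Steps 1 and 2 together show that $R_j\le K$ for all $j\le\ell$.

*Step 3: the coefficients.* Let $\Pi_j=t_j^{-1}\min(1,t_j/r)^{\alpha+2}$, so that $\pi_jk_j\asymp\Pi_j(1+jr^2)$. If $t_i\ge r$, we use $\rho\check\phi'(\zeta^i)\le1/\rho$. If $t_i<r$, we use $\rho\check\phi'(\zeta^i)\le\rho a\,(1+K(t_i/r)^{2\alpha})$. Multiplying these bounds gives
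$$\prod_{i=j}^{\ell-1}\rho\check\phi'(\zeta^i)\le K\frac{\Pi_\ell}{\Pi_j}\le K\frac{\pi_\ell k_\ell}{\pi_jk_j}\le K\frac{k_\ell}{k_j}. \tag{15}$$
The last term of Eq. (6) at layer $j$ is at most $K\epsilon_\nu t_j\pi_j\le K\epsilon_\nu\Pi_j(t_j^2+r^2)$ in absolute value. Also $\sum_{j\le\ell}(t_j^2+r^2)\le K(1+\ell r^2)$. Unrolling Eq. (6) with Lemma 1(c) and Eq. (15) therefore gives
$$A_\ell\le K+K\sum_{j<\ell}e_jA_j\le K .$$

We take $K_1$ larger than these constants. Lemma 1(a) and Eq. (7) then give $\sum_{j\le\ell}e_j\le K\Lambda$, which is at most $e_*$ for small $\Lambda$. This closes the induction.

By Step 1, $\ell_1$ is finite. Letting $\ell\to\infty$ in Eq. (14) gives
$$\Psi_{\mu\nu}=t_{\ell_1}^{-\alpha}\psi(\zeta^{\ell_1})+O(\Lambda r^{-\alpha}),\qquad \tfrac14\le\psi(\zeta^{\ell_1})\le K,\qquad t_{\ell_1}\ge r/K .$$

*Step 4: it remains to prove that $t_{\ell_1}\le K\tilde r$.* Call $\lambda$ *old* if $\lambda\prec\nu$, and *new* if $s_\nu\le s_\lambda<s_\mu$. For all other $\lambda$ we have $\bar c_\lambda=0$.

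For new $\lambda$, we have $\bar c_\lambda=c_{\mu\lambda}$. Since $\sum_jt_j^2k_j(r_{\mu\lambda})^2\le K\log(6/r_{\mu\lambda})$, the new visits and $\delta_0^2$ contribute at most $K\tilde r^2$ to the right side of Eq. (12).

For the old visits, let $H_j$ be the smallest constant with $|\bar c^j_\lambda|\le H_j\epsilon_\lambda k_j(r_{\mu\lambda})$ for all old $\lambda$. Then $H_0\le K\delta_0$. At a layer $j<\ell_1$, Eq. (10) gives
$$Y_{\mu\lambda}-Y_{\nu\lambda}=\bar c_\lambda p_\lambda+\sum_\kappa\bar c_\kappa\dot p_\kappa\xi_\kappa Y_{\kappa\lambda}.$$
Subtract the two instances of Eq. (6), and write $\phi'(h_\mu)Y_{\mu\lambda}-\phi'(h_\nu)Y_{\nu\lambda}$ as $\phi'(h_\mu)(Y_{\mu\lambda}-Y_{\nu\lambda})+(\phi'(h_\mu)-\phi'(h_\nu))Y_{\nu\lambda}$. In units of $\epsilon_\lambda k_j(r_{\mu\lambda})$, the errors are as follows.

- The old $\kappa$ in the martingale contribute $O(\Lambda_jH_j)$, by Eq. (8).
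- The new $\kappa$ contribute $O(r/t_j)$, by Eq. (8), $k_j\le K/t_j$ and $\sum_{\text{new}}\epsilon_\kappa^2\le r^2$. This is $O(\delta_{j+1})$ by Eq. (13).
- The term $\mathbb E[(\phi'(h_\mu)-\phi'(h_\nu))Y_{\nu\lambda}]$ is $O(\delta_j+w_j)=O(\delta_{j+1})$. Here $k_j(r_{\nu\lambda})\le Kk_j(r_{\mu\lambda})$ because $r\le Kt_j$.
- The last terms of Eq. (6) differ by $O(\delta_{j+1})$, since $|\Phi^{j+1}_{\mu\lambda}-\Phi^{j+1}_{\nu\lambda}|\le K\delta_{j+1}$ and $t_j\le4k_j$.

Combining these with Eq. (9),
$$\bar c^{j+1}_\lambda=\rho\check\phi'(\zeta^j_{\mu\lambda})\,\bar c^j_\lambda+O\big((e_jH_j+\delta_{j+1})\,\epsilon_\lambda k_j(r_{\mu\lambda})\big).$$
By Eq. (15), $H_j\le K\delta_0+K\sum_{i<j}(e_iH_i+\delta_{i+1})$. The $\delta_i$ grow geometrically, so Grönwall's inequality gives $H_j\le K\delta_j$ for $j\le\ell_1$.

Eq. (12) implies $t_j\delta_j\le Kt_{\ell_1}$ for $j\le\ell_1$. The old visits thus contribute at most $K\sum_jt_j^2\delta_j^2\Lambda_j^2\le K\Lambda^2t_{\ell_1}^2$. Taking $j=\ell_1$ in Eq. (12), we find $t_{\ell_1}^2\le K\tilde r^2+K\Lambda^2t_{\ell_1}^2$. For small $\Lambda$, this completes the proof. ∎

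**Choice of $\Gamma$.** The variables $h^\ell_\mu$ depend only on those $\Gamma_\nu$ with $\nu\prec\mu$. Start with $\Gamma\equiv1$ and, going through the visits in order of time, reset
$$\Gamma^\ell_\mu=\prod_{j\ge\ell}\rho^2\|\phi'(h^j_\mu)\|^2. \tag{16}$$
Each factor is $1+O(e_j)$. By Lemma 3, the product lies in $[\frac12,2]$ at every stage. From now on, the reduced system refers to this choice.

## C Proof of Theorem 1

In this section, constants may depend on the data, the loss and the training schedule, but not on $\ell$ or $L$. The number $\theta\in[\rho,1)$ may increase from line to line.

The reduced system solves Eq. (4) with infinitely many layers, under the substitution
$$\Delta_\nu=\epsilon_\nu y_\nu,\quad D=0,\quad G^\ell=\operatorname{diag}(\Gamma^\ell_\nu),\quad \hat z^\ell_\nu=y_\nu\sqrt{\Gamma_\nu^{\ell+1}}\,\xi_\nu^\ell,\quad C^\ell_{\mu\nu}=\frac{y_\nu c^\ell_{\mu\nu}}{\sqrt{\Gamma^\ell_\nu}},$$
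where test visits are given the label $1$. We call these the *reduced values*. By Lemma 3, they satisfy $\Phi^\ell\to I$ and $C^\ell\to0$ as $\ell\to\infty$.

Number the visits in an order compatible with time. We prove by induction on $m$ that the following hold for all entries indexed by visits up to $m$.

1. As $L\to\infty$ with $\ell$ fixed, $\Delta,\Phi^\ell,C^\ell,G^\ell,D^\ell$ converge to their reduced values.
2. For all large $L$ and all $\ell\le L$, the entries of $G^\ell$ are bounded, and those of $\Phi^\ell-I$, $C^\ell$ and $D^\ell$ are $O(\theta^\ell)$.

Assume these statements for the visits before $m$. Eq. (4) is triangular. Hence, when its coefficients are bounded, its solution and the derivatives of that solution have bounded moments, and their expectations are continuous in the coefficients and covariances.

**Forward pass.** The variables $h_1,\dots,h_m$ involve $G$, $D$ and $\Delta$ only for visits before $m$. Induction on $\ell$ and continuity therefore give statement 1 for $\Phi$ and $C$.

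Among visits up to $m$, let $o_\ell$, $Q_\ell$ and $n_\ell$ be the maxima of $|\Phi^\ell_{\mu\nu}|$ for $\mu\ne\nu$, of $|\Phi^\ell_{\mu\mu}-1|$, and of $|C^\ell_{\mu\nu}|$. Let $E_\ell$ be their sum. When $E_\ell$ is small, we have in every $L^p$
$$h_\mu=u_\mu+O(n_\ell),\qquad \partial g_\lambda/\partial\hat z_\nu=\rho\phi'(u_\nu)\mathbf 1_{\lambda=\nu}+O(n_\ell).$$
Since $\phi$ is odd, it follows for $\mu\neq\nu$ that
$$\Phi^{\ell+1}_{\mu\nu}=a\Phi^\ell_{\mu\nu}+O(E_\ell o_\ell+n_\ell),\qquad Q_{\ell+1}\le\bar\chi Q_\ell+Kn_\ell, \tag{17}$$
$$C^{\ell+1}_{\mu\nu}=\rho a\,C^\ell_{\mu\nu}+\rho^{\ell+1}\Delta_\nu\Phi^{\ell+1}_{\mu\nu}\mathbf 1_{\nu\prec\mu}+O(E_\ell n_\ell). \tag{18}$$

For a large constant $K_2$, these recursions contract $o_\ell+Q_\ell+K_2n_\ell$ by a fixed factor, provided this quantity is small and $\ell$ is large. The reduced values meet both conditions at some layer $\ell_0$. By statement 1, so do the true values when $L$ is large. Hence $E_\ell=O(\theta^\ell)$.

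Now put $\hat o_\ell=a^{-\ell}o_\ell$ and $\hat n_\ell=(\rho a)^{-\ell}n_\ell$. For $\ell\ge\ell_0$,
$$\hat o_{\ell+1}\le(1+K\theta^\ell)\hat o_\ell+K\rho^\ell\hat n_\ell,\qquad \hat n_{\ell+1}\le(1+K\theta^\ell)\hat n_\ell+K\hat o_{\ell+1}.$$
The second inequality gives $\hat n_\ell\le K\ell\,(1+\max_{j\le\ell}\hat o_j)$. Substituting into the first and applying Grönwall's inequality gives $\hat o_\ell=O(1)$ and $\hat n_\ell=O(\ell)$.

By Eq. (17), the increments of $a^{-\ell}\Phi^\ell_{\mu\nu}$ are then $O(\ell\theta^\ell)$, uniformly in $L$. Combined with statement 1, this shows that $a^{-\ell}\Phi^\ell_{\mu\nu}\to\Psi_{\mu\nu}$ as $\ell\to\infty$ with $L\ge\ell$. By Eq. (18), for $\nu\prec\mu$, the increments of $(\rho a)^{-\ell}C^\ell_{\mu\nu}$ are $\Delta_\nu a^{-\ell-1}\Phi^{\ell+1}_{\mu\nu}+O(\ell\theta^\ell)$. Averaging over $\ell$ gives
$$\frac{C^L_{\mu\nu}}{L(\rho a)^L}\longrightarrow\epsilon_\nu y_\nu\Psi_{\mu\nu}. \tag{19}$$
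Since $\Theta_L\le\rho^{-L}$, Eq. (5) gives $f_m=O(La^L)$. Thus $\Delta_m\to\epsilon_my_m$.

**Backward pass.** Let $V^\ell$ be the vector formed by $G^\ell_{m\nu}$ for $\nu<m$ and $D^\ell_{m\nu}$ for $\nu\le m$. The variable $g_m$ is linear in $\hat z_m$ and the row $D^{\ell+1}_{m\cdot}$. Neither of these enters $h_1,\dots,h_m$ or $g_1,\dots,g_{m-1}$. For a function $F$ of $u$ and $\hat z_1,\dots,\hat z_{m-1}$, Gaussian integration by parts gives
$$\mathbb E[\hat z_mF]=\sum_{\lambda<m}G^{\ell+1}_{m\lambda}\,\mathbb E[\partial F/\partial\hat z_\lambda].$$
Hence $V^\ell=\mathcal M_\ell V^{\ell+1}$, where the matrix $\mathcal M_\ell$ involves only quantities already controlled.

By statement 2, $\mathcal M_\ell=\mathcal M+O(\theta^\ell)$, where $\mathcal M$ is computed with $\Phi=I$ and $C=D=\Delta=0$. For $\nu<m$, this computation gives
$$G_{m\nu}\mapsto\rho^2a\,G_{m\nu},\qquad D_{m\nu}\mapsto\rho a\,D_{m\nu},\qquad D_{mm}\mapsto\rho\,\mathbb E[(\phi\phi')'(Z)]\,D_{mm}=\rho\chi D_{mm}.$$
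Thus $\|\mathcal M\|\le\rho$, and so $|V^\ell|\le K\rho^{L-\ell}$. This tends to $0$ for fixed $\ell$. Moreover, $|D^\ell_{m\cdot}|\le\rho|D^{\ell+1}_{m\cdot}|+K\theta^\ell$ and $|D^L_{m\cdot}|\le K\rho^L$, which gives $D^\ell_{m\cdot}=O(\theta^\ell)$.

It remains to treat $G_{mm}$. Since $h_m-u_m=O(\theta^\ell)$ in $L^4$ and $\hat z_m$ is independent of $u_m$,
$$\sqrt{G^\ell_{mm}}=(1+O(\theta^\ell))\sqrt{G^{\ell+1}_{mm}}+O(\theta^\ell).$$
As $G^L_{mm}=1$, we get $G^\ell_{mm}=1+O(\theta^\ell)$. In any subsequential limit as $L\to\infty$, we have $V^\ell=0$, so $\hat z_m$ is independent of $h_m$. The limit therefore satisfies $G^\ell_{mm}=\rho^2\|\phi'(h^\ell_m)\|^2G^{\ell+1}_{mm}$ and tends to $1$ as $\ell\to\infty$. By Eq. (16), it equals $\Gamma^\ell_m$. This completes the induction.

Eq. (3) now follows from Eqs. (5) and (19). The bounds on $\Psi$ follow from Lemma 3, because $\tilde r^2\le U_\mu r^2$ for a test visit $\mu$. The last claim of the theorem follows from $Q_L\to0$ and $\hat o_L=O(1)$. ∎

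## D Proofs of Theorems 2 and 3

Constants may now depend on $\phi$, on the distribution (in Theorem 3(ii), only on the class), and, for GD, on $T$. Fix a test input $x$ and set
$$r_i^2=\|x-x^{(i)}\|^2+\begin{cases}0&\text{(NTK)},\\ (n+1-i)\,\sigma^2/n&\text{(SGD)},\\ \sigma^2&\text{(GD)}.\end{cases}$$
We call the inputs *$M$-regular* if there are weights $v_i$, not depending on the labels, such that
$$r_i^{-\alpha}\le v_i\le Mr_i^{-\alpha},\qquad m_n(x)=\operatorname{sign}S\ \text{ whenever }\ S:=\frac{\sum_iv_iy^{(i)}}{\sum_iv_i}\ne0 .$$

For the NTK, the recursion $K^{(L)}=\check\phi^{(L)}+K^{(L-1)}\check\phi'(\check\phi^{(L-1)})$ gives $K^{(L)}/(La^L)\to\psi$ off the diagonal, and the normalized Gram matrix tends to $I$. So, as in [1], the weights are proportional to $\psi(\bar x^T\bar x^{(i)})$. Lemma 3 with all $\epsilon_\nu=0$ shows that distinct inputs are $K$-regular.

For SGD and GD, Theorem 1 shows that for every $u\ge1$,
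$$U_\mu\le u\ \text{ and }\ \Lambda\le u^{-\alpha/2}/K\quad\Longrightarrow\quad\text{the inputs are }Ku^{\alpha/2}\text{-regular}. \tag{20}$$
For GD, we have added the weights of the $T$ visits of example $i$, whose distances from $\mu=(x,T)$ lie in $[r_i,\sqrt T\,r_i]$.

**Lemma 4.** *In the settings of Theorems 2 and 3, for $P$-almost every $x$, $U_\mu$ is bounded in probability and $\Lambda\to0$ in probability. In Theorem 2, $\mathbb P(U_\mu>u)\le Ke^{-u/K}$. In Theorem 3(ii), the inputs are $K$-regular with probability at least $1-Ke^{-n/K}$.*

*Proof.* Let $\bar U_j$ be the average of $\log(6/\|x-x^{(i)}\|)$ over the last $j$ examples. Then $U_\mu\le\bar U_n$ for GD, and $U_\mu\le\max_j\bar U_j$ for SGD. Both are bounded in probability by the strong law of large numbers. If $P(B(x,t))\le Kt^{d_0}$, then $\mathbb E\|x-x^{(i)}\|^{-d_0/2}\le K$. Hence $\mathbb P(\bar U_j>u)\le(Ke^{-ud_0/2})^j$, which gives the required tail bounds for $U_\mu$.

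For GD, let $\hat P_t$ be the largest fraction of training inputs in a ball of radius $t$. Visits at different times are at distance at least $\sigma$. Splitting the sum in $\Lambda$ at spatial distance $t$ gives, for any set of test visits,
$$\Lambda\le\sqrt T\,\big(2\hat P_t^{1/2}+\sigma/t^2\big). \tag{21}$$
Our hypotheses exclude atoms, so $\sup_xP(B(x,2t))\to0$ as $t\to0$. Every ball of radius $t$ lies in one of finitely many balls of radius $2t$. Hoeffding's inequality therefore gives $\mathbb P(\Lambda>\varepsilon)\le K_\varepsilon e^{-n/K_\varepsilon}$ for every $\varepsilon>0$. With Eq. (20), this also proves the last claim.

For SGD, let $\eta=\sigma/\sqrt n$ and fix a small $\varsigma\in(0,\frac12]$. Since $(t^2+r^2)^2\ge t^{2-\varsigma}r^{2+\varsigma}$,
$$\Lambda^2\le K\max_\mu\sum_{\nu\ne\mu}\eta^2r_{\mu\nu}^{-2-\varsigma}.$$
The probability that two visits lie within distance $t$ is at most $Knt^{d+2}/\eta^2$. For $t=\eta^{1-\varsigma}$ and $d\ge2$, this is at most $K\sigma^2\eta^{-\varsigma(d+2)}$, which tends to $0$ when $\varsigma$ is small. We may therefore truncate every summand at $\eta^\varsigma$.

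Given $x_\mu$, the summands are independent, and their total mean is at most
$$2\sum_{j\le n}\eta^2(j\eta^2)^{-1/2}\,\mathbb E\|x_\mu-x_\nu\|^{-1-\varsigma}\le K\sigma .$$
By Chernoff's bound, the truncated sum exceeds $\varepsilon$ with probability at most $\exp(-(\varepsilon-K\sigma)\eta^{-\varsigma})$. A union bound over the $n+1$ visits completes the proof. ∎

**Sufficiency in Theorem 2, and Theorem 3(i).** We follow the classical approach to local averaging [23]. For $P$-almost every $x$, we have $P(B(x,t))\ge c_xt^d$ for $t\le1$, and the $P$-average of $|y^*-y^*(x)|$ over $B(x,t)$ tends to $0$ with $t$ [24]. Fix such an $x$.

Let $\mathcal N(t)=\sum_i\mathbb P(r_i\le t)$. For a cutoff $t_n\to0$, define
$$\bar v_i=\max(r_i,t_n)^{-\alpha}=\alpha\int_{t_n}^\infty\mathbf 1_{r_i\le t}\,t^{-\alpha-1}dt,\qquad V_n=\mathbb E\sum_i\bar v_i=\alpha\int_{t_n}^\infty\mathcal N(t)\,t^{-\alpha-1}dt .$$
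In all three cases $\mathcal N(t)\ge cnt^d$ for $2\sigma\le t\le1$. Thus $V_n/n\to\infty$ when $\alpha\ge d$. We choose $t_n$ so that also $\mathcal N(t_n)\to0$ and $V_nt_n^\alpha\to\infty$.

- *GD.* Take $t_n=\sigma/2$. Then $\mathcal N(t_n)=0$ and $V_nt_n^\alpha\ge cn\sigma^d$.
- *SGD with $\alpha\le d+2$.* Let $t_*=\eta^{2/(d+2)}$, so that $\eta\ll t_*\ll\sigma$. Then $\mathcal N(t)\le K(t/t_*)^{d+2}$, with a matching lower bound for $2\eta\le t\le\sigma$. If $t_n\le t_*$, then $V_nt_*^\alpha\ge c\int_1^{\sigma/t_*}s^{d+1-\alpha}ds\to\infty$. Take $t_n=\varepsilon_nt_*$, with $\varepsilon_n\to0$ slowly.
- *NTK with $\alpha=d$.* Take $t_n=\varepsilon_nn^{-1/d}$, with $\varepsilon_n\to0$ slowly. Then $V_nt_n^d\ge c\varepsilon_n^d\log n$.

With probability tending to one, $\bar v_i=r_i^{-\alpha}$ for all $i$. The variance of $\sum_i\bar v_i$ is at most $t_n^{-\alpha}V_n=o(V_n^2)$, so $\sum_i\bar v_i/V_n\to1$ in probability. The event $r_i\le t$ is either empty or says that $x^{(i)}$ lies in a ball around $x$ of radius at most $t$. Hence, for every $\varepsilon>0$,
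$$\mathbb E\sum_i\bar v_i\,|y^*(x^{(i)})-y^*(x)|\le\varepsilon V_n+K_\varepsilon n .$$

It follows that, on $M$-regular inputs, the conditional mean of $S$ is $y^*(x)+o_{\mathbb P}(1)$. Its conditional variance is at most $\max_iv_i/\sum_iv_i=o_{\mathbb P}(1)$. By Lemma 4 and Eq. (20), the inputs are $M$-regular with probability arbitrarily close to one when $M$ and then $n$ are large. Thus $\mathbb P(m_n(x)\ne\operatorname{sign}y^*(x))\to0$ whenever $y^*(x)\ne0$. The claim follows by dominated convergence in
$$\mathcal E(m_n)=\mathbb E\big[|y^*(x)|\,\mathbf 1\{m_n(x)\ne\operatorname{sign}y^*(x)\}\big]. \tag{22}$$

**Necessity of $\alpha\ge d$.** The construction follows [4]. Let $\alpha<d$ and take uniform inputs. Fix $M$ so that the inputs are $M$-regular with probability at least $3/4$ for large $n$. Let $y^*$ be Lipschitz with values in $[-\frac12,\frac12]$, equal to $-\frac12$ on a ball of radius $t$, and equal to $\frac12$ outside the concentric ball of radius $2t$.

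For $x$ in the smaller ball, the sum of $r_i^{-\alpha}$ over examples in the larger ball has mean at most $Knt^{d-\alpha}$. On the other hand, $\sum_iv_i\ge2^{-\alpha}n$. So for a small fixed $t$, with probability at least $1/2$, the inputs are $M$-regular and these examples carry at most a quarter of the weight. Then $S\le1$ has conditional mean at least $1/4$, and so it is positive with conditional probability at least $1/4$. Hence $\mathcal E(m_n)$ stays bounded away from $0$.

**The remaining lower bounds in Theorem 2.** Take uniform inputs and $y^*\equiv\frac12$. Suppose $Z_n$ satisfies $\mathbb P(\sum_ir_i^{-\alpha}\le Z_n)\ge\frac12$. The events
$$\Big\{r_j^{-\alpha}>MZ_n,\ \ \sum_{i\ne j}r_i^{-\alpha}\le Z_n\Big\},\qquad j=1,\dots,n,$$
are disjoint. By independence, their union has probability at least $\frac12\mathcal N((MZ_n)^{-1/\alpha})$. If the $j$th event occurs and the inputs are $M$-regular, then $m_n(x)=y^{(j)}$. This differs from the Bayes label with probability $1/4$.

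By Markov's inequality, any $Z_n\ge4V_n$ is admissible, provided the cutoff satisfies $\mathcal N(t_n)\le\frac14$.

- For the NTK, $M$ is a constant and $\mathcal N(t)\asymp nt^d$. We may take $Z_n=Kn^{\alpha/d}$ if $\alpha>d$, and $Z_n=Kn\log n$ if $\alpha=d$. This gives $\mathcal E(m_n)\ge c$ and $\mathcal E(m_n)\ge c/\log n$, respectively.
- For SGD with $\alpha>d+2$, we may take $Z_n=Kt_*^{-\alpha}$. With $M=Ku^{\alpha/2}$, the union has probability at least $u^{-(d+2)/2}/K$ for large $n$. Regularity fails with probability at most $Ke^{-u/K}+o(1)$. A large fixed $u$ therefore gives $\mathcal E(m_n)\ge c$.

This completes the proof of Theorem 2. ∎

**Proof of Theorem 3(ii).** Note that $n\sigma^{d_0}=\sigma^{-2\beta}$. Since $\alpha>d_0+\beta$, the variables $r_i^{\beta-\alpha}\le\sigma^{\beta-\alpha}$ have mean at most $K\sigma^{d_0+\beta-\alpha}$. Also, $P(B(x,\sigma))\ge c_0\sigma^{d_0}$. By Chernoff's bounds and Lemma 4, outside an event of probability $K\exp(-\sigma^{-2\beta}/K)$, the inputs are $K$-regular and
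$$\sum_ir_i^{-\alpha}\ge n\sigma^{d_0-\alpha}/K,\qquad \sum_ir_i^{\beta-\alpha}\le Kn\sigma^{d_0+\beta-\alpha}.$$

For such inputs, the conditional mean of $S$ is within $K\sigma^\beta$ of $y^*(x)$. Every normalized weight is at most $K/(n\sigma^{d_0})=K\sigma^{2\beta}$. Hoeffding's inequality now gives, uniformly over $x$ in the support,
$$\mathbb P\big(m_n(x)\ne\operatorname{sign}y^*(x)\big)\le K\exp\Big(-\frac{y^*(x)^2}{K\sigma^{2\beta}}\Big).$$
When $|y^*(x)|=O(\sigma^\beta)$, this holds trivially after enlarging $K$.

As in [20], we split Eq. (22) according to the dyadic size of $|y^*(x)|/\sigma^\beta$. The margin condition gives
$$\mathcal E(m_n)\le K\sum_{j\ge0}(2^j\sigma^\beta)^{1+\gamma}e^{-4^j/K}\le K\sigma^{\beta(1+\gamma)},$$
which is the claimed rate. ∎

## E Proof of Corollary 1

(i) Take as test visits $\mu=(x,T)$ and all $(x^{(i)},T)$. By Eq. (21), the bounds on $\Lambda$ in Lemma 4 are unchanged. Suppose $\Lambda\le\Lambda_*$.

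Let $\Phi_{XX}$ be the infinite-width Gram matrix of the last-layer features of the training inputs after step $T$. Let $\Phi_{xX}$ contain their inner products with the features of $x$. By Theorem 1, $\Phi_{XX}\to I$ and $\Phi_{xX}=O(a^L)$. Hence, for large $L$, gradient flow on $v$ converges to the interpolant
$$f^{(L)}_T(x)+\Phi_{xX}\Phi_{XX}^{-1}\big(y-f^{(L)}_T(X)\big).$$
The second term is $O(a^L)$. Since $\Theta_L=b^{L/2}$, the first term is $La^L\big(\sum_\nu\epsilon_\nu y_\nu\Psi_{\mu\nu}+o(1)\big)$. The limiting sign is therefore unchanged whenever this sum is nonzero, which is all that the proof of Theorem 3 uses.

(ii) Let $\mathcal G$ be the set of samples and test inputs for which $\Lambda\le\Lambda_*$ and the sum in Eq. (3) is nonzero. The proof of Theorem 3(ii) already counts the complement of $\mathcal G$ as an error.

At each point of $\mathcal G$, the probability over the initialization that the finite network disagrees with $m_n(x)$ tends to $0$ as $N\to\infty$ and then $L\to\infty$. By dominated convergence, the same holds after integrating over $\mathcal G$ with respect to uniform inputs and labels.

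When $d_0=d$, every distribution in $\mathcal P$ gives the sample and test input a density of at most $K^{n+1}$ with respect to this law. Choose $L_n$ and then $N_n$ so that the integral is at most $K^{-n-1}e^{-n}$. The excess risk bound then increases by at most $e^{-n}$, uniformly over $\mathcal P$. ∎
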